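# A sharp logarithmic limit on the gain from convex-contoured depth penalties in orthogonal multitask regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Majumdar and Chatterjee proposed penalizing the rows of a multitask coefficient matrix by an inverse data depth. These penalties are nonconvex, but for the usual depths their contours are convex. We determine the order of their largest possible gain over convex penalties when the design is orthogonal, the errors are independent standard normal, and each nonzero row has $q$ independent entries from a bounded prior. The best convex penalty has risk $qR$ per nonzero row, with $R$ explicit. For every depth with convex contours and every nonrandom reference distribution centered at the origin, all local minimizers have risk at least $qR-C\log q$, even under oracle tuning. If the prior is symmetric and its Gaussian convolution is not log-concave, a halfspace depth penalty attains $qR-c\log q$ for large $q$, while the Bayes rule gains a multiple of $q$. For such priors and large $q/d$, global minimization with a fixed sum of $d$ such penalties has an optimal gain of order $d\log(q/d)$.

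## 1 Introduction

We study the regression model with $q$ tasks
$$Y=XB+E,$$
where $X\in\mathbb R^{n\times p}$ is fixed with columns of unit norm, $B\in\mathbb R^{p\times q}$ has rows $b_j$, and $E$ has independent $N(0,1)$ entries. Majumdar and Chatterjee (2016) estimate $B$ by minimizing
$$\tfrac12\|Y-XB\|_F^2+\lambda\sum_{j=1}^pD^-(b_j,F),\tag{1.1}$$
where $D^-$ is a decreasing transformation of depth with respect to a reference distribution $F$. Their aim is to bring the reduced bias of SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) to multitask problems. They analyze spherical $F$, and present the freedom to choose $F$ as the main promise of the method. We ask what the best choice could achieve.

The limits of convex penalties have been studied closely. Celentano and Montanari (2022) proved an asymptotic barrier for Gaussian designs, with a gap governed by log-concavity of the smoothed prior. Tan, Yang and Rush (2026) treat separable convex penalties under rotationally invariant designs. In the sequence model, Celentano (2019) showed that symmetric convex penalties improve on separable ones by only $o(q)$. These results concern a convex penalty fixed in advance. Bellec (2018) gives lower bounds for seminorm penalties that allow data-driven tuning, and Traonmilin, Gribonval and Vaiter (2021) study optimal convex regularizers for noiseless recovery. None of these covers (1.1) for general $F$.

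In this paper we show that the convex barrier depends only on the convexity of the contours, up to a term whose order we identify. Suppose the design is orthogonal and the nonzero rows have independent entries from a bounded symmetric prior whose Gaussian convolution is not log-concave. The smallest risk per nonzero row, over all centered depth penalties with convex contours, is then
$$qR-\Theta(\log q),$$
where $qR$ is the risk of the best convex penalty. So nonconvexity is worth as much as improved estimation on about $\log q$ of the $q$ tasks.

The lower bound is nonasymptotic, needs no symmetry, and covers all local minimizers and tuning rules. It extends to other designs at the price of an explicit factor. Proofs are in Appendix A.

## 2 Depth penalties and the convex benchmark

### 2.1 Data depth

An inverse depth $D^-$ is a bounded, nonnegative, strictly decreasing function of a depth $D$. The distribution $F$ is nonrandom, but it may depend on $n,p,q$ and on the prior below. We use one property of depth.

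**(A1)** The regions $\{x:D(x,F)\ge\alpha\}$ are convex, and the origin is a deepest point.

Halfspace, projection and Mahalanobis depths have convex regions, while simplicial depth need not (Zuo and Serfling, 2000). Recall that the halfspace depth of $x$ is the infimum of the $F$-probabilities of closed halfspaces containing $x$.

We model the two levels of sparsity as follows.

**(A2)** A fixed set of $p_1$ rows of $B$ has i.i.d. entries, independent of $E$, from a nondegenerate distribution $\pi$ on $[-a,a]$. The other rows are zero.

An atom of $\pi$ at zero gives sparsity within rows. Risks are averaged over $B$ and $E$. The letters $c,C$ denote positive constants depending only on $\pi$, which may change between occurrences. We write $\Pi_K$ for projection onto $K$, and
$$\operatorname{prox}_\rho(z)=\arg\min_x\{\tfrac12\|z-x\|^2+\rho(x)\}.$$

### 2.2 The convex benchmark

Let $\beta\sim\pi$ and $\xi\sim N(0,1)$ be independent. Let $m$ and $M$ be the density and distribution function of $\beta+\xi$. Tweedie's formulas give
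$$g(t):=-\frac{m'(t)}{m(t)}=t-\mathbb E(\beta\mid\beta+\xi=t),\qquad v(t):=\operatorname{Var}(\beta\mid\beta+\xi=t)=1-g'(t).$$
Let $\hat J$ be the least concave majorant of $J=m\circ M^{-1}$ on $[0,1]$, and define
$$\bar g=-\hat J'\circ M,\qquad \eta(t)=t-\bar g(t),\qquad w=\frac{\hat J\circ M}{m}-1,\qquad R=1-\int_0^1(\hat J')^2 .$$
The function $-\bar g$ is the antitonic score projection of Feng, Kao, Xu and Samworth (2024), who introduced it to find optimal convex *loss* functions. The next lemma collects its elementary properties in our setting.

**Lemma 2.1.** *Let $\pi$ be as in (A2), and put $\psi=g-\bar g$.*

1. *The set $\{w>0\}$ is a disjoint union of open intervals, called blocks, of length at most $2a$. The function $\bar g$ is constant on each block and equals $g$ off the blocks.*
2. *$\bar g$ is nondecreasing and $|\eta|\le a$. For $t<t'$, we have $\eta(t')-\eta(t)\ge(t'-t)\min\{1,\min_{[t,t']}v\}$. In particular $\bar g$ is 1-Lipschitz.*
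3. *$w$ is bounded and continuously differentiable, and $(wm)'=\psi m$.*
4. *$R=\mathbb E\{\eta(\beta+\xi)-\beta\}^2$. It equals the Bayes risk if and only if $m$ is log-concave.*

By part 2, $\eta$ is the proximal map of a scalar convex penalty (Moreau, 1965). Our bounds involve the finite constant
$$\kappa=V+L,\qquad V=\sup v,\qquad L=\sup\, w\,(v-1)_+ .$$

## 3 The lower bound

### 3.1 A fixed convex penalty

Consider one row. Let $b\sim\pi^{\otimes q}$ and $z\mid b\sim N(b,I_q)$. Applying $\eta$ coordinatewise, define the gain of an estimate $x$ by
$$G(x)=\|\eta(z)-b\|^2-\|x-b\|^2 .$$

**Theorem 3.1.** *Let $\pi$ be as in (A2). For every $q$ and every proper lower semicontinuous convex $\rho$ on $\mathbb R^q$,*
$$\mathbb E\exp\{G(\operatorname{prox}_\rho z)/(2\kappa)\}\le1 .$$

By Jensen's inequality, $qR$ is the smallest risk of any convex penalty. That consequence also follows by conditioning on all coordinates but one. What we need is the exponential form. In any dimension, a convex penalty beats $\eta$ by $t$ in total squared error with probability at most $e^{-t/(2\kappa)}$.

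### 3.2 Nested convex sets

Under (A1), minimizing (1.1) selects one member of a nested family of convex sets for each row. The family can be infinite and irregular, so a union bound does not apply. We instead weight each set by the reduction in residual sum of squares that follows it.

**Theorem 3.2.** *Let $\pi$ be as in (A2). Let $\mathcal K$ be a nonrandom family of closed convex subsets of $\mathbb R^q$ that contain the origin and are totally ordered by inclusion. Then*
$$\mathbb E\inf_{K\in\mathcal K}\|\Pi_Kz-b\|^2\ \ge\ qR-4\kappa\log\{12(1+a)^2q\}-1 .$$

Ordering is known to make tuning cheap for linear smoothers (Kneip, 1994; Bellec and Yang, 2019). Theorem 3.2 is a statement of a similar kind for arbitrary convex projections.

**Theorem 3.3.** *Assume (A1) and (A2). Let $\hat B$ be any measurable choice of a local minimizer of (1.1). Both $\lambda\ge0$ and the choice may depend on $Y$ and on $B$. Then*
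$$\mathbb E\|\hat B-B\|_F^2\ \ge\ \frac{p_1\big[qR-4\kappa\log\{12(1+a)^2q\}-1\big]}{(1+\|X^TX-I\|_{\rm op})^2}.$$

*Remark.* The proof also covers group lasso estimates with arbitrary data-dependent row weights, and hence every iterate of the LARN algorithm of Majumdar and Chatterjee. It does not cover the entrywise thresholding that they apply afterwards.

## 4 Sharpness under orthogonal design

### 4.1 A halfspace depth penalty with logarithmic gain

If $X^TX=I$ and $m$ is log-concave, no estimator has risk below $qR$ on a nonzero row. Otherwise the Bayes rule gains a multiple of $q$, and for symmetric priors a depth penalty can gain a logarithm.

**Theorem 4.1.** *Assume $X^TX=I$ and (A2), with $\pi$ symmetric about zero and $m$ not log-concave. There is $q_0=q_0(\pi)$ such that for each $q\ge q_0$ the following holds. For some finitely supported $F$, halfspace symmetric about the origin, and some inverse halfspace depth, every global minimizer of (1.1) with $\lambda=1$ satisfies*
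$$\mathbb E\|\hat b_j-b_j\|^2\le\begin{cases}qR-c\log q&\text{on the }p_1\text{ rows drawn from }\pi,\\ e^{-cq}&\text{on the zero rows.}\end{cases}$$

The construction starts from a penalty that is nonconvex on about $\log q$ coordinates. We round its values so that its sublevel sets become convex. The other coordinates absorb the rounding at a total cost of $o(1)$.

### 4.2 Several depth terms

A sum of depth penalties need not have convex contours. The next result shows how much each added term can give.

**Theorem 4.2.** *Assume $X^TX=I$ and (A2), and let $1\le d\le q$. Replace $\lambda D^-$ in (1.1) by $f_1+\dots+f_d$, where each $f_l$ is nonrandom, is minimized at the origin, and has convex sublevel sets. On each row drawn from $\pi$, every global minimizer satisfies*
$$\mathbb E\|\hat b_j-b_j\|^2\ge qR-4\kappa d\log(q/d)-Cd .$$
*If $\pi$ is symmetric, $m$ is not log-concave and $q/d\ge q_0$, then inverse halfspace depths of $d$ disjoint subvectors attain risk at most $qR-cd\log(q/d)$ on these rows.*

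Thus closing a fixed fraction of a nonzero gap to the Bayes risk takes a number of terms proportional to $q$. Entrywise SCAD and MCP have $q$ terms.

### 4.3 Sparse rows with strong signals

**Proposition 4.3.** *Let $\pi=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}[-a,a]$, with $0<\varepsilon<1$ fixed. As $a\to\infty$,*
$$R\to R_{\rm soft}(\varepsilon):=\min_{\tau\ge0}\big\{(1-\varepsilon)\mathbb E(|\xi|-\tau)_+^2+\varepsilon(1+\tau^2)\big\}>\varepsilon,$$
*while hard thresholding at $\log a$ has risk at most $\varepsilon+o(1)$ per entry.*

The limit is the minimax risk of soft thresholding (see Donoho, Johnstone and Montanari, 2013). For large $a$ it follows that $m$ is not log-concave, so Theorems 3.3 and 4.1 both apply. Let $q\to\infty$ and then $a\to\infty$. The best depth penalty satisfying (A1) then has exactly the per-entry risk of the best lasso. For $\varepsilon=0.1$ this is about $0.329$, against $0.1$ for hard thresholding.

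## 5 Conclusion

In the orthogonal model (A2), no centered reference distribution lets a depth penalty with convex contours improve on convex regularization to first order. Such an improvement must come from elsewhere, for example from entrywise thresholding, a data-dependent $F$, or many depth terms.

We have determined the order of the second term but not its constant. For correlated designs we have only the lower bound of Theorem 3.3. The distribution in Theorem 4.1 depends on $\pi$, and serves to prove sharpness rather than as a computational proposal.

## A Proofs

We use the following facts from Moreau (1965). If $\rho$ is proper, lower semicontinuous and convex, its envelope $\phi(z)=\min_x\{\frac12\|z-x\|^2+\rho(x)\}$ is convex with 1-Lipschitz gradient, and $\operatorname{prox}_\rho z=z-\nabla\phi(z)$. Conversely, every convex $\phi$ with 1-Lipschitz gradient is the envelope of the convex function $\rho(x)=\sup_z\{\phi(z)-\frac12\|z-x\|^2\}$.

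For closed convex $K$ and $x\in K$,
$$\|x-\Pi_Kz\|^2\le\|z-x\|^2-\|z-\Pi_Kz\|^2. \tag{A.1}$$
In particular $\|\Pi_Kz\|\le\|z\|$ if $0\in K$. With $\Lambda=1+\|z\|+\|b\|$, we have $\mathbb E\Lambda^2\le4(1+a)^2q$ and
$$|G(x)-G(x')|\le2\Lambda\|x-x'\|\qquad\text{if }\|x\|,\|x'\|\le\|z\|.\tag{A.2}$$

### Proof of Lemma 2.1

We have $J'=-g\circ M^{-1}$ and $|g(t)-t|\le a$, so $J'(0+)=\infty$ and $J'(1-)=-\infty$. The majorant $\hat J$ is affine on each component of $\{\hat J>J\}$, so no component reaches $0$ or $1$. At interior points where $\hat J=J$, concavity forces $\hat J$ to be differentiable with $\hat J'=J'$. Hence $\bar g$ is continuous and nondecreasing, constant on the blocks, and equal to $g$ off them. Each block is bounded.

Off the blocks $\eta$ is a posterior mean, and on a block it has slope one. This gives $|\eta|\le a$ and the length bound. If $[t,t']$ lies in a block, the inequality in part 2 is immediate. Otherwise let $s\le s'$ be its first and last points off the blocks, and use $\bar g(t')-\bar g(t)=\int_s^{s'}(1-v)$.

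Differentiating $wm=\hat J\circ M-m$ gives $(wm)'=\psi m$. Let $M_0$ and $J_0$ be the versions of $M$ and $J$ for $N(0,1)$. The function $J_0$ is concave. Since $|M^{-1}-M_0^{-1}|\le a$, we have $|J'-J_0'|\le2a$, so $J/J_0\to1$ at both endpoints. Therefore $cJ_0\le J\le\hat J\le CJ_0$, and $w$ is bounded.

Finally, $\psi m$ integrates to zero over each block, so $\int\psi\bar g\,m=0$. The risk of $\eta$ is thus $1-2\int g\bar g\,m+\int\bar g^2m=R$. It exceeds the Bayes risk by $\int\psi^2m$, which vanishes exactly when $g$ is nondecreasing. ∎

### Proof of Theorem 3.1

We prove a weighted inequality that also serves for Theorem 3.2. Changing variables by the gradient of a convex function is a familiar device for Gaussian inequalities (Cordero-Erausquin, 2002). Here we use it in coordinates adapted to the blocks.

For a block $I$ with midpoint $t_I$, put $y_I(t)=\int_{t_I}^tds/w(s)$. The function $w$ is continuously differentiable and vanishes at the ends of $I$, so $y_I$ maps $I$ diffeomorphically onto $\mathbb R$. It carries the density $m/\int_Im$ to a density $\nu_I$ with $\nu_I(y_I(t))=w(t)m(t)/\int_Im$. At the point $y_I(t)$, Lemma 2.1 gives
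$$(\log\nu_I)'=\psi(t),\qquad(\log\nu_I)''=w(t)\{1-v(t)\}\ge-L.\tag{A.3}$$

Let the $\sigma$-field $\mathcal F$ record, for each $k$, the block $I_k$ containing $z_k$ if there is one, and the value of $z_k$ otherwise. Let $S$ be the set of coordinates lying in blocks. Given $\mathcal F$, the vector $\bar g(z)$ is constant and $\psi(z_k)=0$ for $k\notin S$. We regard functions of $z$ as functions of $z_S\in\Omega=\prod_{k\in S}I_k$.

Put $y(z)=(y_{I_k}(z_k))_{k\in S}$ and $\nu=\bigotimes_{k\in S}\nu_{I_k}$. The conditional density of $z_S$ is $\nu(y(z))\prod_{k\in S}w(z_k)^{-1}$. Also $y=\nabla U$ for a strictly convex $U\ge0$ on $\Omega$ with Hessian $\operatorname{diag}(1/w(z_k))$. For convex $\phi$ with Lipschitz gradient, define on $\Omega$
$$H_\phi=U+\kappa^{-1}\{\phi-\langle\bar g(z),z\rangle\},\qquad T_\phi=\nabla H_\phi .$$
If $S$ is empty, $\Omega$ and $\mathbb R^S$ are single points of mass one.

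**Lemma A.1.** *Given $\mathcal F$, for every measurable $\Gamma\ge0$ on $\mathbb R^S$,*
$$\mathbb E\big[\Gamma(T_\phi z)\,e^{G(z-\nabla\phi(z))/(2\kappa)}\mid\mathcal F\big]\le\int\Gamma\nu .$$

*Proof.* Let $h=\nabla\phi(z)-\bar g(z)$, so that $T_\phi z=y(z)+h_S/\kappa$. With $\zeta=\mathbb E(b\mid z)-b$, we have $\eta(z)-b=\psi(z)+\zeta$. The gain is therefore
$$G=2\langle h,\psi(z)+\zeta\rangle-\|h\|^2 .$$
Exponentially tilting a scalar posterior gives the posterior at a shifted observation, which has variance at most $V$. Hence $\mathbb E(e^{\langle t,\zeta\rangle}\mid z)\le e^{V\|t\|^2/2}$ for all $t$. Using $\kappa=V+L$ and then (A.3),
$$\mathbb E\big(e^{G/(2\kappa)}\mid z\big)\le\exp\Big\{\frac{\langle h,\psi(z)\rangle}{\kappa}-\frac{L\|h\|^2}{2\kappa^2}\Big\}\le\frac{\nu(T_\phi z)}{\nu(y(z))}.$$
The left side of the lemma is thus at most
$$\int_\Omega\Gamma(T_\phi z)\,\nu(T_\phi z)\prod_{k\in S}w(z_k)^{-1}\,dz_S .$$
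The map $T_\phi$ is locally Lipschitz. It is injective because $H_\phi$ is strictly convex. Almost everywhere its derivative is $\operatorname{diag}(1/w(z_k))$ plus a positive semidefinite matrix, so its Jacobian is at least $\prod_{k\in S} w(z_k)^{-1}$. The change of variables formula finishes the proof. ∎

Theorem 3.1 is the case $\Gamma=1$, with $\phi$ the envelope of $\rho$. ∎

### Proof of Theorem 3.2

The maps $\Pi_K$, $K\in\mathcal K$, have a countable subfamily that is dense for locally uniform convergence. By monotone convergence it suffices to treat a finite chain $K_1\subset\dots\subset K_N$.

Put $\phi_i=\frac12\operatorname{dist}^2(\cdot,K_i)$ and $G_i=G(\Pi_{K_i}z)$ for $i\le N$, and set $\phi_{N+1}\equiv-1$. Then $\frac12\|z\|^2\ge\phi_1\ge\dots\ge\phi_{N+1}$. Define
$$W=\sum_{i=1}^Ne^{G_i/(2\kappa)}\{\phi_i(z)-\phi_{i+1}(z)\}.$$

We first bound $\mathbb EW$. Condition on $\mathcal F$, write $H_i=H_{\phi_i}$ and $T_i=T_{\phi_i}$, and let
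$$H_i^*(x)=\sup_{u\in\Omega}\{\langle x,u\rangle-H_i(u)\},\qquad\Gamma_i=\kappa(H_{i+1}^*-H_i^*)\ge0 .$$
These functions are finite because $\Omega$ is bounded and $H_i$ is bounded below. By convexity, the supremum defining $H_i^*(T_iz)$ is attained at $z_S$. Using the same point in the supremum for $H_{i+1}^*$ gives
$$\Gamma_i(T_iz)\ge\phi_i(z)-\phi_{i+1}(z).$$
Apply Lemma A.1 to each term of $W$. The resulting sum telescopes:
$$\mathbb E(W\mid\mathcal F)\le\sum_{i=1}^N\int\Gamma_i\nu=\kappa\int(H_{N+1}^*-H_1^*)\,\nu\le1+\sup_\Omega\phi_1 .$$
Blocks have length at most $2a$, so
$$\mathbb EW\le1+\tfrac12\mathbb E(\|z\|+2a\sqrt q)^2\le1+\tfrac12(1+3a)^2q\le\tfrac92(1+a)^2q .$$

Next we show that $W$ controls the largest gain. Let $i$ maximize $G_i$, and put $\epsilon=1/(8\Lambda^2)<1$. Let $l$ be the last index with $\phi_l(z)\ge\phi_i(z)-\epsilon$. Then $i\le l\le N$. For $i\le k\le l$, (A.1) gives $\|\Pi_{K_i}z-\Pi_{K_k}z\|^2\le2\epsilon$, so $G_k\ge G_i-1$ by (A.2). The weights of these terms in $W$ sum to $\phi_i(z)-\phi_{l+1}(z)>\epsilon$. Hence
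$$\max_iG_i\le1+2\kappa\log(8\Lambda^2W).$$
Applying Jensen's inequality separately to $\log\Lambda^2$ and $\log W$ gives
$$\mathbb E\max_iG_i\le1+2\kappa\log\{144(1+a)^4q^2\}.$$
Since $\mathbb E\|\eta(z)-b\|^2=qR$, the theorem follows. ∎

### Proof of Theorem 3.3

By (A1), the closures of the nonempty sublevel sets of $D^-$ form a family $\mathcal K$ as in Theorem 3.2. Put
$$Z=B+X^TE,\qquad\tilde Z=Z-(X^TX-I)(\hat B-B).$$
With the other rows fixed at $\hat B$, the residual sum of squares as a function of row $j$ is $\|\cdot-\tilde z_j\|^2$ plus a constant. So $\hat b_j$ minimizes this function locally, and hence globally, on the convex set $\{D^-\le D^-(\hat b_j)\}$. Thus $\hat b_j=\Pi_{K_j}\tilde z_j$ for some $K_j\in\mathcal K$. For a weighted group lasso the same holds with $\mathcal K$ the family of centered balls.

Projections are 1-Lipschitz, so
$$\Big(\sum_j\|\Pi_{K_j}z_j-b_j\|^2\Big)^{1/2}\le\|\hat B-B\|_F+\|Z-\tilde Z\|_F\le(1+\|X^TX-I\|_{\rm op})\|\hat B-B\|_F .$$
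Each $z_j-b_j$ is $N(0,I_q)$ and independent of $b_j$. Apply Theorem 3.2 to the $p_1$ rows drawn from $\pi$. ∎

### Proof of Theorem 4.1

The problem separates over rows, with $z$ a row of $X^TY$. Throughout, $q$ is large in terms of $\pi$.

**Step 1: two convex functions whose minimum beats $\eta$.** Let $\phi_0(t)=\int_0^t\bar g$. By symmetry $\bar g(0)=0$, so $0\le\phi_0(t)\le t^2/2$.

Since $m$ is not log-concave, there is a block. The function $\psi m=(wm)'$ vanishes at its left end and is positive somewhere inside. Being smooth on the block, $\psi m$ is strictly increasing on some interval $I_0=[t_0-\delta,t_0+\delta]$ within it. For $0<\sigma<1$, define $\phi_1$ by $\phi_1(t_0)=\phi_0(t_0)-\sigma\delta^2/2$ and
$$\phi_1'(t)=\begin{cases}\min\{\bar g(t),\bar g(t_0)-\sigma\delta\},&t<t_0-\delta,\\ \bar g(t_0)+\sigma(t-t_0),&t\in I_0,\\ \max\{\bar g(t),\bar g(t_0)+\sigma\delta\},&t>t_0+\delta.\end{cases}$$
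This derivative is nondecreasing and 1-Lipschitz, and equals $\bar g$ outside a bounded set. Hence $|\phi_1-\phi_0|\le A_0$ for some $A_0\ge1$. The difference $\phi_1-\phi_0$ is negative in the interior of $I_0$ and positive outside $I_0$.

Let $\tilde\eta(t)=t-\phi_e'(t)$, where $e\in\{0,1\}$ minimizes $\phi_e(t)$. Its risk $\tilde R$ satisfies
$$R-\tilde R=2\sigma\int_{I_0}(t-t_0)\psi m\,dt-\sigma^2\int_{I_0}(t-t_0)^2m\,dt .$$
The first integral is positive. Fix $\sigma$ small enough that $\tilde R<R$.

Let $\rho_e$ be the convex penalty with envelope $\phi_e$. Moreau's formula shows that $\rho_0\ge0=\rho_0(0)$ and $\rho_0-A_0\le\rho_1\le\rho_0+A_0$. Both penalties are infinite outside $[-a,a]$, because $|\eta|\le a$.

The function $u(t)=t^2/2-\phi_0(t)$ has derivative $\eta$. It is nonnegative, strictly convex and $a$-Lipschitz. Since $\mathbb E\beta=0$, Jensen's inequality lets us fix $\gamma$ with
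$$\mathbb Eu(\xi)<\gamma<\mathbb Eu(\beta+\xi).$$

**Step 2: rounding to convex contours.** Put
$$r=\lfloor\tfrac15\log_2q\rfloor,\qquad N=2^r,\qquad A=rA_0,\qquad\Delta=q^{-3/4}.$$
For $\omega\in\{0,1\}^r$, extended by zeros to length $q$, let $Q_\omega(x)=\sum_k\rho_{\omega_k}(x_k)$. Its envelope is $\Phi_\omega(z)=\sum_k\phi_{\omega_k}(z_k)$. For any two patterns, $Q_\omega\le Q_{\omega'}+A$.

Let $\omega(1),\omega(2),\dots$ cycle through all patterns with period $N$. Define
$$K_0=\{0\},\qquad K_i=\{Q_{\omega(i)}\le iA\}\quad(i\ge1),$$
$$f(x)=\gamma q\,\mathbf 1\{x\ne0\}+A\sum_{i=0}^{q^2}\mathbf 1\{x\notin K_i\}.$$
The sets $K_i$ are compact, convex and increasing. Thus $f$ is lower semicontinuous and has convex sublevel sets. Let $\hat b$ be any global minimizer of $\frac12\|z-x\|^2+f(x)$. It is the projection of $z$ onto a sublevel set, so $\|\hat b\|\le\|z\|$.

**Step 3: locating the minimizer on a nonzero row.** For $|\mu-1|\le\Delta$, let $x_{\omega,\mu}=\operatorname{prox}_{\mu Q_\omega}z$ and $s_\omega(\mu)=Q_\omega(x_{\omega,\mu})$. The optimality condition for proximal maps and their nonexpansiveness give
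$$\operatorname{prox}_{\mu\rho_0}\{t+(\mu-1)\bar g(t)\}=\eta(t),\tag{A.4}$$
$$|\operatorname{prox}_{\mu\rho_e}t-\operatorname{prox}_{\mu'\rho_e}t|\le|1-\mu'/\mu|\,|t-\operatorname{prox}_{\mu\rho_e}t|\le2|\mu-\mu'|(|t|+a).\tag{A.5}$$
The function $s_\omega$ is continuous, since $x_{\omega,\mu}$ is continuous and the optimal value is concave in $\mu>0$. For $x=\operatorname{prox}_{\rho_e}t$ and $x'=\operatorname{prox}_{\mu\rho_e}t$, adding the two strong convexity inequalities gives
$$(\mu-1)\{\rho_e(x)-\rho_e(x')\}\ge(x-x')^2 .\tag{A.6}$$

Let $\mathcal G$ be the event that

- $\|z\|\le q$;
- $\sum_ku(z_k)>\gamma q+1$;
- at least $cq$ indices $k>r$ have $z_k\in[a+2,a+3]$.

For a small enough $c$, sub-Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le e^{-cq}$. We work on $\mathcal G$.

Take $\mu=1\pm\Delta$. Each $z_k\in[a+2,a+3]$ equals $t+(\mu-1)\bar g(t)$ for some $t\in[a+1,a+4]$. There $\bar g(t)\ge1$, so $|z_k-t|\ge\Delta$. By (A.4) and Lemma 2.1,
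$$|\operatorname{prox}_{\mu\rho_0}z_k-\eta(z_k)|=|\eta(t)-\eta(z_k)|\ge c\Delta .$$
Summing (A.6) over all coordinates yields, for every $\omega$,
$$\min\{s_\omega(1-\Delta)-s_\omega(1),\ s_\omega(1)-s_\omega(1+\Delta)\}\ge cq^{1/4}\ge(N+2)A.\tag{A.7}$$
Since $Q_\omega\ge-A$, this also gives $s_\omega(1)\ge(N+1)A$.

The function
$$\Theta_\omega(\ell)=\tfrac12\operatorname{dist}^2(z,\{Q_\omega\le\ell\})+\ell$$
is convex. Its unique minimizer is $s_\omega(1)$, and its minimum is $\Phi_\omega(z)$. The levels $iA$ with $\omega(i)=\omega$ form a progression of step $NA$ starting in $[A,NA]$. Any level $\ell$ minimizing $\Theta_\omega$ over this progression is therefore within $NA$ of $s_\omega(1)$.

By (A.7), such a level equals $s_\omega(\mu)$ for some $|\mu-1|\le\Delta$. The projection of $z$ onto $\{Q_\omega\le\ell\}$ is then $x_{\omega,\mu}$. Comparing it with $x_{\omega,1}$ in the problem with multiplier $\mu$ gives
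$$\Phi_\omega(z)\le\Theta_\omega(\ell)\le\Phi_\omega(z)+(\mu-1)\{s_\omega(1)-\ell\}\le\Phi_\omega(z)+q^{-1/2}.\tag{A.8}$$

Taking $\omega=0$, the minimum of the objective is at most $\gamma q+\Phi_0(z)+1<\frac12\|z\|^2<q^2$. So $\hat b\ne0$ and $\hat b\in K_{q^2}$. It follows that $\hat b=\Pi_{K_i}z$ for an index $i\ge1$ minimizing $\Theta_{\omega(i)}(iA)$. By (A.8),
$$\hat b=x_{\hat\omega,\hat\mu},\qquad|\hat\mu-1|\le\Delta,\qquad\Phi_{\hat\omega}(z)\le\min_\omega\Phi_\omega(z)+q^{-1/2}.\tag{A.9}$$

**Step 4: the risk.** The event $\mathcal G^c$ contributes $o(1)$, because $\|\hat b\|\le\|z\|$.

For $k\le r$, (A.9) shows that $\hat\omega_k$ minimizes $\phi_e(z_k)$ unless $|\phi_1(z_k)-\phi_0(z_k)|\le q^{-1/2}$. The exception has probability $o(1)$. By (A.5), these coordinates contribute at most $r\{\tilde R+o(1)\}$.

For $k>r$, put $e_k(\mu)=(\operatorname{prox}_{\mu\rho_0}z_k-b_k)^2$ and $R(\mu)=\mathbb Ee_k(\mu)$. With $m_0$ the standard normal density, (A.4) gives
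$$R(\mu)=\iint\{\eta(t)-\beta\}^2\,m_0\{t+(\mu-1)\bar g(t)-\beta\}\,\{1+(\mu-1)\bar g'(t)\}\,dt\,d\pi(\beta).$$
By dominated convergence this is twice continuously differentiable near $\mu=1$. By Theorem 3.1 with $q=1$, it is minimized at $\mu=1$. Thus $R(\mu)\le R+C\Delta^2$.

Let $\Xi(\mu)=\sum_{k>r}\{e_k(\mu)-R(\mu)\}$. Its summands are independent and centered. By (A.5) they are Lipschitz in $\mu$, with constants at most $C(1+|z_k|)$. Therefore
$$\mathbb E\sup_{|\mu-1|\le\Delta}\Xi(\mu)\le\mathbb E\,\Xi(1)+\int_{1-\Delta}^{1+\Delta}\mathbb E|\Xi'(\mu)|\,d\mu\le C\Delta\sqrt q .$$
Both $q\Delta^2$ and $\Delta\sqrt q$ tend to zero. Hence, even for the worst choice of minimizer,
$$\mathbb E\|\hat b-b\|^2\le qR-r\{R-\tilde R-o(1)\}\le qR-c\log q .$$

On a zero row, with probability at least $1-e^{-cq}$ we have $\|z\|\le q$ and $\sum_ku(z_k)<\gamma q-A$. Every $x\ne0$ then has objective at least $\min\{\gamma q+\Phi_0(z)-A,\ q^2\}>\frac12\|z\|^2$, so $\hat b=0$. By Cauchy–Schwarz the risk is at most $e^{-cq}$, after reducing $c$.

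**Step 5: realization by halfspace depth.** Fix $\epsilon>0$. Choose finite $\epsilon$-nets $V_i\subset K_i$ with $\{0\}=V_0\subset\dots\subset V_{q^2}$, and let $K_i^\epsilon=\operatorname{conv}V_i$. Choose weights $\alpha_i>0$, for instance rapidly decreasing geometric ones, such that
$$\alpha_i>\sum_{l>i}\alpha_l|V_l|\quad\text{for all }i,\qquad F=\sum_{i=0}^{q^2}\alpha_i\sum_{x\in V_i}\delta_x\quad\text{has total mass one.}$$
The origin has mass above $1/2$. So it is the deepest point and a center of halfspace symmetry.

If $x\in K_i^\epsilon$, every closed halfspace containing $x$ meets $V_i$. If $x\notin K_i^\epsilon$, some closed halfspace containing $x$ misses $V_0,\dots,V_i$. Hence the halfspace depth satisfies $\{D\ge\alpha_i\}=K_i^\epsilon$. Define
$$D^-=\gamma q\,\mathbf 1\{D<\alpha_0\}+A\sum_{i=0}^{q^2}\mathbf 1\{D<\alpha_i\}+\epsilon(1-D).$$
This is a lower semicontinuous inverse depth, and $D^-\ge f$.

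As $\epsilon\to0$, we have $\operatorname{dist}(z,K_i^\epsilon)\to\operatorname{dist}(z,K_i)$. So the minimum of the objective with $D^-$ tends to the minimum with $f$. Since $f$ is lower semicontinuous, every limit point of minimizers for $D^-$ is a minimizer for $f$. All these minimizers have norm at most $\|z\|$. The reverse Fatou lemma now transfers both bounds of Step 4 to $D^-$ for small enough $\epsilon$, after reducing $c$. ∎

### Proof of Theorem 4.2

We may assume $f_l(0)=0$. We combine Theorem 3.1 with a weighted union bound, as in Barron and Cover (1991). Put $\epsilon=d/q$ and $s=\epsilon^2$. For $\mathbf i\in\mathbb Z_{\ge0}^d$, let $K_{\mathbf i}$ be the closure of $\bigcap_l\{f_l\le i_l\epsilon\}$, and let
$$\alpha_{\mathbf i}=(1-e^{-s})^d\exp\Big(-s\sum_li_l\Big).$$
These weights sum to one. By Theorem 3.1, the sum $\sum_{\mathbf i}\alpha_{\mathbf i}\exp\{G(\Pi_{K_{\mathbf i}}z)/(2\kappa)\}$ has mean at most one. So for any random index $\mathbf i$,
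$$\mathbb EG(\Pi_{K_{\mathbf i}}z)\le2\kappa\,\mathbb E\log(1/\alpha_{\mathbf i})\le2\kappa\Big\{d\log(2/s)+s\,\mathbb E\sum_li_l\Big\}.$$
Take $i_l=\lceil f_l(\hat b)/\epsilon\rceil$. Comparing $\hat b$ with the origin gives $\sum_li_l\le d+\|z\|^2/(2\epsilon)$. The right side above is then at most $4\kappa d\log(q/d)+Cd$.

We have $\hat b\in K_{\mathbf i}$. Global minimality gives $\|z-\hat b\|^2\le\|z-x\|^2+2d\epsilon$ for all $x\in K_{\mathbf i}$. By (A.1), $\|\hat b-\Pi_{K_{\mathbf i}}z\|^2\le2d^2/q$. Also $\|\hat b\|\le\|z\|$, because $\hat b$ is the nearest point to $z$ in $\bigcap_l\{f_l\le f_l(\hat b)\}$. By (A.2), the expected gains of $\hat b$ and $\Pi_{K_{\mathbf i}}z$ differ by at most $Cd$. This proves the lower bound.

For the upper bound, take $q_0\ge2$ to be an integer. Split the tasks into $d$ groups of size at least $\lfloor q/d\rfloor$, and apply Theorem 4.1 to each group. ∎

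### Proof of Proposition 4.3

Soft thresholding at $\tau$ has risk $\mathbb E(|\xi|-\tau)_+^2$ at zero and at most $1+\tau^2$ elsewhere. Theorem 3.1 therefore gives $R\le R_{\rm soft}(\varepsilon)$.

For the converse, note that $\bar g$ is odd and nondecreasing, and put $\tau=\bar g(\sqrt a)$. The risk of $\eta$ at $\beta=0$ is at least
$$\mathbb E(|\xi|-\tau)_+^2-\mathbb E\,\xi^2\mathbf 1\{|\xi|>\sqrt a\}.$$
Now let $\beta\sim\mathrm{Unif}[-a,a]$ and $t=\beta+\xi$. Given $t$, the noise is standard normal truncated to $[t-a,t+a]$. So $\mathbb E(\xi\mid t)\to0$ in probability. Its fourth moment is at most 3, so its $L^2$ norm $\delta_a$ also tends to zero. By Cauchy–Schwarz,
$$\mathbb E\{\xi-\bar g(t)\}^2\ge(1-\delta_a)\{1+\mathbb E\bar g(t)^2\}\ge(1-\delta_a)\{1+\tau^2\,\mathbb P(|t|>\sqrt a)\}.$$
Combining the two components gives $R\ge R_{\rm soft}(\varepsilon)-o(1)$.

Hard thresholding at $\log a$ has risk $o(1)$ at zero. Under the uniform component its risk is at most
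$$1+\frac1{2a}\int_{-\log a}^{\log a}(t^2+1)\,dt=1+o(1).$$
Its overall risk is therefore at most $\varepsilon+o(1)$. ∎
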